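\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\SMT}{\ensuremath{\mathsf{SMT}}}
\newcommand{\SMTApproxMC}{\ensuremath{\mathsf{SMTApproxMC}}}
\newcommand{\SoundMC}{\ensuremath{\mathsf{SMTSoundMC}}}
\newcommand{\Final}{\mathrm{FinalCount}}

\title{Approximate Word-Level Counting with One-Sided Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based model counters such as the word-level counter {\SMTApproxMC} can err in both directions. We present a word-level counter whose output is never below the true count, whatever its random bits, and is within a factor $1+\varepsilon$ of it with probability $1-\delta$. The counter runs in polynomial time and makes logarithmically many calls to an {\NP} oracle. For a formula on $N$ bits, fixed $\delta$ and $\varepsilon\ge 2^{-o(\sqrt N)}$, each call contains $(1+o(1))N/\log_2(1+\varepsilon)$ copies of the formula. The classical one-sided technique of Sipser and Stockmeyer needs a number of copies quadratic in $1/\varepsilon$. We prove that our bound is optimal for black-box counters, including its leading constant, and we determine the trade-off between copies and calls up to a quasi-polynomial factor.
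\end{abstract}

\section{Introduction}

Many questions of probabilistic inference reduce to counting the models of a formula~\cite{Roth96}, and the variables of that formula are often fixed-width words. Chakraborty, Meel, Mistry and Vardi~\cite{CMMV16} showed how to count such models approximately using linear hash functions on words. Their main theorem concerns a counter, {\SMTApproxMC}, that runs in polynomial time relative to an {\NP} oracle. Under an assumption on the cell sizes that arise during the run, its output on a formula $F$ with model set $R_F$ satisfies
\begin{equation}\label{eq:old}
\prob\left[(1+\varepsilon)^{-1}|R_F|\le\Final\le(1+\varepsilon)|R_F|\right]\ge1-\delta .
\end{equation}
Later counters remove the assumption and use fewer solver calls~\cite{CMV16,YM23,PMY25,SM25}, but their guarantee still has the form~\eqref{eq:old}.

The two possible errors in~\eqref{eq:old} do not always matter equally. If $F$ describes the inputs on which a system fails, an overestimate is conservative, while an underestimate may declare an unsafe system safe. Moreover, a third party can rely on~\eqref{eq:old} only if it trusts the way the hash functions were drawn. One would therefore like a \emph{sound} counter, whose output is an upper bound on $|R_F|$ on every execution.

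Sound counters can be obtained from the work of Sipser~\cite{Sipser83} and Stockmeyer~\cite{Stockmeyer83}. Their cost lies in the size of the oracle calls, each of which contains many copies of $F$. If $F$ has $N$ bits in its support, that construction uses $\Theta(N\varepsilon^{-2}\log^2(N/\varepsilon))$ copies. A routine variant with highly independent hash functions uses $O(N\varepsilon^{-2})$. We know of no better bound in the literature for a polynomial-time sound counter.

Our main contribution is a word-level counter, {\SoundMC}, that replaces~\eqref{eq:old} by the unconditional guarantees
\[
\prob\big[|R_F|\le\Final\big]=1,\qquad
\prob\big[\Final\le(1+\varepsilon)|R_F|\big]\ge1-\delta .
\]
It runs in polynomial time and makes $O(\Lambda)$ calls to an {\NP} oracle, each containing at most
\begin{equation}\label{eq:copies}
\frac{N+\log_2(1/\delta)+O(\Lambda^2)}{\log_2(1+\varepsilon)}
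\quad\text{copies of $F$,}\qquad\text{where }
\Lambda=\log_2\frac{2(N+\log_2(1/\delta))}{\varepsilon}.
\end{equation}
The dependence on $1/\varepsilon$ thus drops from quadratic to linear. The constraints added to $F$ are Boolean combinations of linear modular equalities and inequalities. The upper bound is certified by the unsatisfiability of a single formula, and this can be checked without trusting the random bits.

We also show that the leading term $N/\log_2(1+\varepsilon)$ is necessary for every sound counter that treats $F$ as a black box, even if it makes $2^{o(N)}$ calls. More generally, with $r+1$ copies per call, the optimal number of calls is $\max\{1,|R_F|/(1+\varepsilon)^r\}$ up to a factor quasi-polynomial in $rN$. Our calls are much larger than those of {\SMTApproxMC}, which contain one copy of $F$. The lower bound shows that, in the black-box setting, soundness forces this increase.

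\section{Preliminaries}\label{sec:prelim}

Let $F$ be a formula in the theory of fixed-width words whose support consists of $n$ words of width $k$. We write $N=nk$, identify assignments with elements of $\{0,1\}^N$, and let $K=|R_F|$ be the number of models. A \emph{call} submits a formula to an oracle, which returns a model of it or reports that there is none. When only satisfiability is used, this is a call to an {\NP} oracle. A counter is \emph{sound} if its output is at least $K$ for every $F$, every outcome of its random bits, and every choice of models by the oracle. Throughout, $0<\varepsilon\le1$.

A \emph{black-box counter with $r$ copies} is given $N$, and accesses $F$ only through calls of the form
\[
F(\X_1)\wedge\dots\wedge F(\X_r)\wedge G .
\]
Here $G$ is an arbitrary constraint on $\X_1,\dots,\X_r$ and on auxiliary variables. It may depend on the random bits and on earlier answers. Neither the size of $G$ nor the time spent between calls is limited. Calls with fewer copies, and evaluations of $F$ at a point, are special cases. For $r=1$ this is the query model of~\cite{Stockmeyer83,CCKM23}.

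Fix a prime $p$. Cut the words of an assignment $\X$ into slices $\X^{[0]},\X^{[1]},\dots$ of width at most $\lfloor\log_2p\rfloor$, and read each slice as an element of $\Z_p=\{0,\dots,p-1\}$. Let $\HH(p,m)$ be the family of maps into $\Z_p^m$ whose $m$ components have the form $\big(\sum_l a_l\X^{[l]}+b\big)\bmod p$. This is an instance of the word-level family of~\cite{CMMV16}. If $\X\ne\X'$, their slice vectors have a nonzero difference over the field $\Z_p$. Hence, for uniformly random $h\in\HH(p,m)$,
\begin{equation}\label{eq:collision}
\prob[h(\X)=h(\X')]=p^{-m}.
\end{equation}
We allow $m=0$, in which case $h$ is constant.

\section{Related Work}

The counter $\mathsf{ApproxMC}$~\cite{CMV13} estimates $K$ by enumerating the models in a random cell. Subsequent work reduced the number of solver calls~\cite{CMV16,YM23,PMY25}, and lower bounds on that number appear in~\cite{Stockmeyer83,CCKM23}. Hashing was carried over to {\SMT} by Chistikov, Dimitrova and Majumdar~\cite{CDM17}, who use several copies of the formula in each call, and at the word level in~\cite{CMMV16}. The recent counter of Shaw and Meel~\cite{SM25} supports word-level hashing and achieves~\eqref{eq:old} with $O(\varepsilon^{-2}\log N\log(1/\delta))$ calls. All of these counters have two-sided error.

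Two lines of work address trust in an approximate count. Tan et al.~\cite{TYSMM24} formally certify runs of $\mathsf{ApproxMC}$, but the certified guarantee remains probabilistic. Meel, Chakraborty and Akshay~\cite{MCA24} study deterministic counters whose outputs can be audited. They use $\Sigma_2^P$ and $\Sigma_3^P$ oracles, whereas we use an {\NP} oracle.

The closest earlier result is Sipser's coding lemma~\cite{Sipser83}, as used by Stockmeyer~\cite{Stockmeyer83}. Take $m$ hash functions with $m$ output bits each, and ask whether some model collides with another model under every one of them. This call has $m+1$ copies of $F$. A negative answer proves $K\le m2^m$, and it is likely once $2^m$ exceeds a constant multiple of $K$. To reduce the gap to $1+\varepsilon$, one applies the test to a conjunction of $t=\Theta(\varepsilon^{-1}\log(N/\varepsilon))$ copies of $F$. Then $m$ can be as large as $tN$, which gives $\Theta(t^2N)$ copies. Alternatively, one can use an $O(N)$-wise independent hash function and ask whether any cell is overfull. By the tail bounds of~\cite{SSS95}, cells of size $O(N\varepsilon^{-2})$ suffice, and the call contains that many copies. One-sided tests also follow from the set-size protocol of Goldwasser and Sipser~\cite{GS86} and the transformation to perfect completeness of~\cite{FGMSZ89}. Thus the existence of polynomial-time sound counters is classical. Our contribution is to attain the optimal number of copies and to prove its optimality.

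The number of copies corresponds to the bottom fan-in of depth-three circuits for approximate counting. Ajtai's probabilistic construction~\cite{Ajtai83} gives small bottom fan-in, but in our setting it yields constraints of exponential size that are correct only with high probability. For a constant gap, Viola~\cite{Viola09} gave an explicit construction, and a lower bound on the bottom fan-in that corresponds to $\Omega(N)$ copies.

Our proofs use several known ideas. The first layer of our constraint has the shape of Sipser's test, although we use it with large cells. Letting the solver choose a short seed, and paying for it in a union bound, is familiar from Arthur--Merlin games~\cite{Babai85,FGMSZ89}. Sharing one hash function across each level of a binary tree is as in Nisan's generator~\cite{Nisan92}. The double counting behind our lower bound is that of Moon and Moser~\cite{MM62}, in the form given for hypergraphs by de Caen~\cite{deCaen83}.

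\section{Word-level Threshold Formula}\label{sec:formula}

We construct a random formula $\Phi_s$ that is always satisfiable when the count reaches a threshold $s$, and is rarely satisfiable when the count is below $s/(1+\varepsilon)$. It has two layers. The first picks one model of $F$ and, for each of $r$ hash functions, a model in the same cell. The second combines these $r$ models along a binary tree, and discards most of the combinations at every node. The solver chooses the hash functions of the second layer, and this freedom is what removes the error on one side. We keep the freedom small by using one short seed for each level of the tree.

\paragraph{Parameters.}
Fix an integer $r\ge1$. Let $D=2^d$ be the least power of two with $D\ge\max\{r,8\}$, and put $D_j=D/2^j$. Add to the support of $F$ one unconstrained word of width $3d$. The padded formula $F'$ has $N'=N+3d$ bits, and its model set $S$ has size $D^3K$.

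Given an integer $s\ge D^3$, let $m$ be the largest integer with $p^mD^3\le s$, and define
\[
\mu=\lfloor s/p^m\rfloor,\qquad
q=\text{the least prime greater than }pN'D^5\mu^4,\qquad
\tau=\lceil(1+4/D)\,q/\mu\rceil .
\]
Write $\theta=\tau/q$ and $\bar q=2p^5N'D^{17}$. The definitions and Bertrand's postulate give
\begin{equation}\label{eq:params}
D^3\le\mu<pD^3,\qquad
\frac{1+4/D}{\mu}\le\theta\le\frac{1+5/D}{\mu},\qquad
q\le\bar q .
\end{equation}

\paragraph{The formula.}
The \emph{coins} of $\Phi_s$ are hash functions $h_0,\dots,h_{r-1}\in\HH(p,m)$ and constants $z_{j,i}\in\Z_q$ for $1\le j\le d$ and $0\le i<D_j$. They are drawn uniformly and independently. The \emph{variables} of $\Phi_s$ are:
\begin{itemize}
\item copies $\X_*,\X_0,\dots,\X_{r-1}$ of the support of $F'$;
\item \emph{labels} $y_{j,i}\in\Z_q$ for $0\le j\le d$ and $0\le i<D_j$;
\item \emph{seeds} $c_0\in\Z_q$ and $(\sigma_j,c_j,a_j,b_j)\in\Z_{D_j}\times\Z_q^3$ for $1\le j\le d$.
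\end{itemize}
The formula is the conjunction of the following constraints.
\begin{itemize}
\item[(C1)] $F'(\X_*)$ holds, and for $0\le i<r$, both $F'(\X_i)$ and $h_i(\X_i)=h_i(\X_*)$ hold.
\item[(C2)] For $0\le i<r$, $\;y_{0,i}=\big(\sum_l c_0^{\,l}\,\X_i^{[l]}\big)\bmod q$. For $r\le i<D$, $\;y_{0,i}<\mu$.
\item[(C3)] For $1\le j\le d$ and $0\le i<D_j$,
\[
y_{j,i}=(y_{j-1,i}+c_j\,y_{j-1,i'})\bmod q,\qquad\text{where } i'=D_j+((i+\sigma_j)\bmod D_j).
\]
\item[(C4)] For $1\le j\le d$ and $0\le i<D_j$, $\;(a_j\,y_{j,i}+b_j+z_{j,i})\bmod q<\tau$.
\end{itemize}
The constraints on level $j$ involve only the seed of level $j$, which has at most $Dq^3$ values. They can therefore be written as a disjunction, over these values, of conjunctions of linear constraints with constant coefficients. In this form $\Phi_s$ consists of $r+1$ copies of $F$ and a Boolean combination of linear modular equalities and inequalities, of size polynomial in $p$, $r$, $N$ and $\log s$.

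\paragraph{Properties.}
Since the coins may be chosen adversarially, the cells in (C1) may have very different sizes. We control them through the average of their reciprocal sizes. Define the \emph{weight} of a list $T_0,\dots,T_{l-1}$ of nonempty finite sets to be $\frac1l\sum_i1/|T_i|$. Call the list \emph{good} if its weight is at most $(1+1/D)/\mu$ and each set has at most $D\mu$ elements. The next lemma says that one level of the tree preserves this property. All proofs are in the Appendix.

\begin{lemma}\label{lm:merge}
Let $T_0,\dots,T_{2l-1}\subseteq\Z_q$ be a good list with $2l\le D$, and let $z_0,\dots,z_{l-1}\in\Z_q$ be arbitrary. There exist $\sigma\in\Z_l$, $\,c,a,b\in\Z_q$ and a good list $T'_0,\dots,T'_{l-1}\subseteq\Z_q$ such that every $y\in T'_i$ satisfies
\[
(ay+b+z_i)\bmod q<\tau
\]
and equals $(u+cv)\bmod q$ for some $u\in T_i$ and $v\in T_{l+((i+\sigma)\bmod l)}$.
\end{lemma}

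Call $x\in S$ a \emph{center} if $\Phi_s$ has a model with $\X_*=x$. Let $Y_s$ be the number of centers.

\begin{theorem}\label{thm:formula}
Let $s\ge D^3$ be an integer.
\begin{itemize}
\item[(a)] For every choice of the coins, $|S|<s+Y_s$. In particular, $\Phi_s$ is satisfiable whenever $|S|\ge s$.
\item[(b)] If $s\ge(1+\varepsilon)|S|$, then $\expect[Y_s]\le\bar q^{\,4d+2}\,K\,(1+\varepsilon)^{-r}$.
\end{itemize}
\end{theorem}

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} describes {\SoundMC}. Its inputs are the formula $F$, the parameter $r$ that governs the number of copies, and an enumeration limit $B\ge1$. If $F$ has fewer than $B$ models, they are counted exactly. Otherwise the algorithm performs a binary search over the thresholds
\[
s_i=\big\lceil D^3(1+1/r)^i\big\rceil,\qquad 0\le i\le rN .
\]
At each threshold it enumerates centers, blocking each value of $\X_*$ once it has been found, and stops when it has $B$ of them or none remains. If it finds fewer than $B$, Theorem~\ref{thm:formula}(a) yields an upper bound on $|S|$. For $B=1$, each enumeration is a single satisfiability test.

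\begin{algorithm}[h]
\caption{$\SoundMC(F,r,B)$}\label{alg:main}
\begin{algorithmic}[1]
\State Enumerate up to $B$ models of $F$
\If{fewer than $B$ were found} \Return their number\label{line:exact}
\EndIf
\State $\mathit{lo}\gets0$; \ $\mathit{hi}\gets rN$
\While{$\mathit{hi}-\mathit{lo}>1$}
  \State $i\gets\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$
  \State Build $\Phi_{s_i}$ with fresh coins, and enumerate up to $B$ of its centers
  \If{fewer than $B$ were found} $\mathit{hi}\gets i$
  \Else{} $\mathit{lo}\gets i$
  \EndIf
\EndWhile
\State \Return $\lfloor(s_{\mathit{hi}}+B)/D^3\rfloor$
\end{algorithmic}
\end{algorithm}

Define
\[
\Gamma(r)=8\,\big(1+\lceil\log_2(rN)\rceil\big)\,\bar q^{\,4d+2},
\qquad\text{so that}\qquad
\log\Gamma(r)=O\big(\log(2r)\log(prN)\big).
\]

\begin{theorem}\label{thm:guarantees}
Let $\Final$ be the output of $\SoundMC(F,r,B)$. On every execution, $\Final\ge K$, and the algorithm makes at most $B(1+\lceil\log_2(rN)\rceil)$ calls, each with at most $r+1$ copies of $F$. Moreover, for every $\varepsilon\in(0,1]$,
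\[
\prob\big[\Final>(1+\varepsilon)K\big]\le\frac{\Gamma(r)\,K}{B\,(1+\varepsilon)^r}.
\]
\end{theorem}

Taking $B=1$ gives our main result.

\begin{theorem}\label{thm:main}
Let $p$ be bounded by a fixed polynomial in $N$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $r$ be the least positive integer with $\Gamma(r)2^N\le\delta(1+\varepsilon)^r$. Then $\SoundMC(F,r,1)$ is sound, and its output is at most $(1+\varepsilon)K$ with probability at least $1-\delta$. It runs in time polynomial in $|F|$, $N$, $1/\varepsilon$ and $\log(1/\delta)$ relative to an {\NP} oracle. It makes $O(\Lambda)$ calls, and the number of copies of $F$ in each call is bounded by~\eqref{eq:copies}.
\end{theorem}

The proofs use $F$ only through its set of models. They therefore apply unchanged to projected counting, where each copy of $F$ gets its own existential variables and $N$ counts only the projection bits.

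The construction also reduces the number of copies in Stockmeyer's deterministic algorithm with a $\Sigma_2^P$ oracle. Take $B=1$ and $r$ as in Theorem~\ref{thm:main} with $\delta=1/2$. In place of drawing coins, ask whether \emph{some} coins make $\Phi_{s_i}$ unsatisfiable. Soundness is unaffected. In the proof of Theorem~\ref{thm:guarantees}, an iteration is bad with probability less than one, so with this change no iteration is bad. Hence $K\le\Final\le(1+\varepsilon)K$ always holds.

\section{Lower Bounds}\label{sec:lower}

A sound black-box counter learns that certain sets of at most $r$ assignments are not contained in $R_F$. It can output a small bound only if every large set contains one of them. This leads to a problem of Tur\'an type. Given a family $\mathcal E$ of sets, call a set \emph{independent} if it contains no member of $\mathcal E$.

\begin{lemma}\label{lm:turan}
Let $\mathcal E$ be a family of nonempty subsets of a $u$-element set, each of size at most $r$. Let $\alpha$ be the largest size of an independent set. If $r\le K\le\alpha$, then the fraction of $K$-element subsets that are independent is at most
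\[
\exp\left(-\Big(1-\frac{\alpha}{u}\Big)\binom Kr\Big/\binom{\alpha}{r-1}\right).
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $1\le K\le2^{N-2}$. Suppose that a sound black-box counter with $r$ copies makes at most $Q\ge1$ calls. Suppose also that, on every formula with exactly $K$ models and for every oracle, its output is at most $(1+\varepsilon)K$ with probability at least $1/2$. Then
\[
Q\,(1+\varepsilon)^{r-1}\ \ge\ \frac{K}{9r^2N}.
\]
\end{theorem}

Since {\SoundMC} is a black-box counter with $r+1$ copies, the two bounds can be compared directly.

\begin{corollary}\label{cor:tight}
Consider sound black-box counters whose output is at most $(1+\varepsilon)|R_F|$ with probability at least $1/2$.
\begin{itemize}
\item[(a)] Let $\log(1/\varepsilon)=o(\sqrt N)$. To handle all formulas on $N$ bits, $(1+o(1))N/\log_2(1+\varepsilon)$ copies suffice with $O(\log(N/\varepsilon))$ calls. Conversely, $(1-o(1))N/\log_2(1+\varepsilon)$ copies are necessary with $2^{o(N)}$ calls.
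\item[(b)] To handle formulas with $K$ models, where $1\le K\le2^{N-2}$, the optimal number of calls with $r+1$ copies is within a factor $2^{O(\log^2(2rN))}$ of $\max\{1,K/(1+\varepsilon)^r\}$.
\end{itemize}
\end{corollary}

The error on the other side cannot be removed in this model. Suppose that a black-box counter with $r$ copies makes $Q$ calls. It sees at most $rQ$ models, and all the answers remain valid for the formula that has exactly those models. A counter that never overestimates can therefore output at most $rQ$.

\section{Conclusions and Future Work}

We have shown that word-level hashing supports approximate counting in which underestimation is impossible. We have also determined, to leading order, the number of copies of the formula that a black-box counter needs for this guarantee. The results are theoretical: we have not implemented {\SoundMC}, and the constants in $\Gamma(r)$ are large.

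Two questions remain open. The first is whether $\Gamma(r)$ can be made polynomial, which would make Corollary~\ref{cor:tight}(b) tight up to polynomial factors. The quasi-polynomial factor arises because each level of the tree has its own seed. The second is whether fewer copies suffice for counters outside our black-box model, such as those that negate $F$ or use its internal structure.

\section*{Appendix: Detailed Proofs}

\subsection*{Analysis of the Threshold Formula}

To \emph{trim} a list is to replace every set with more than $D\mu$ elements by a subset with exactly $D\mu$ elements. This raises the weight by at most $1/(D\mu)$. Hence trimming a list of weight at most $1/\mu$ gives a good list.

\begin{proof}[Proof of Lemma~\ref{lm:merge}]
We choose $\sigma$, then $c$, and then $(a,b)$.

Let $w_1$ and $w_2$ be the weights of the first and second halves of the list. For $\sigma\in\Z_l$, consider the list of products
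\[
\Pi_i=T_i\times T_{l+((i+\sigma)\bmod l)},\qquad 0\le i<l .
\]
The average of its weight over $\sigma$ is
\[
w_1w_2\le\Big(\frac{w_1+w_2}{2}\Big)^2\le\frac{(1+1/D)^2}{\mu^2}.
\]
Fix a $\sigma$ for which the weight is at most this average.

Two distinct pairs $(u,v)$ and $(u',v')$ satisfy $u+cv\equiv u'+cv'\pmod q$ for at most one $c\in\Z_q$. Each $\Pi_i$ has at most $(D\mu)^2$ elements, so at most $l(D\mu)^4<q$ values of $c$ cause a collision within some $\Pi_i$. Fix any other $c$, and let $U_i$ be the image of $\Pi_i$ under $(u,v)\mapsto(u+cv)\bmod q$. Then $|U_i|=|\Pi_i|$, and so
\begin{equation}\label{eq:weightU}
\frac1l\sum_i\frac1{|U_i|}\le\frac{(1+1/D)^2}{\mu^2}.
\end{equation}

Now draw $a,b\in\Z_q$ uniformly, and let $U_i'=\{y\in U_i:(ay+b+z_i)\bmod q<\tau\}$. For fixed $i$, the values $(ay+b+z_i)\bmod q$ with $y\in U_i$ are uniform and pairwise independent. Thus $|U'_i|$ has mean $\theta|U_i|$ and variance at most $\theta|U_i|$. Since $D\ge8$, \eqref{eq:params} gives
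\begin{equation}\label{eq:theta}
(1+1/D)^2\le(1-1/D)(1+4/D)\le(1-1/D)\,\theta\mu .
\end{equation}
By Chebyshev's inequality, \eqref{eq:weightU} and~\eqref{eq:theta},
\[
\prob\big[\exists i:\ |U'_i|<(1-1/D)\theta|U_i|\big]
\le\sum_i\frac{D^2}{\theta|U_i|}
\le\frac{D^2l\,(1+1/D)^2}{\theta\mu^2}
\le\frac{D^2l}{\mu}\le\frac12 .
\]
The last step uses $l\le D/2$ and $\mu\ge D^3$. Fix $a,b$ for which this event does not occur. Every $U'_i$ is then nonempty, and the list $(U_i')$ has weight at most
\[
\frac{(1+1/D)^2}{(1-1/D)\,\theta\mu^2}\le\frac1\mu .
\]
Trimming it gives the required list $(T'_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}(a)]
Fix arbitrary coins. It suffices to show that every $S_0\subseteq S$ with $|S_0|=s$ contains a center.

For $x\in S_0$ and $0\le i<r$, let $C_i(x)=\{x'\in S_0:h_i(x')=h_i(x)\}$. The sum $\sum_{x\in S_0}1/|C_i(x)|$ equals the number of values that $h_i$ takes on $S_0$, which is at most $p^m$. Averaging over $x$ and $i$, we find $x_*\in S_0$ with
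\[
\frac1r\sum_{i<r}\frac1{|C_i(x_*)|}\le\frac{p^m}{s}\le\frac1\mu .
\]
We show that $x_*$ is a center.

Put $C_i=C_i(x_*)$ for $i<r$, and $C_i=\{0,\dots,\mu-1\}$ for $r\le i<D$. This list has weight at most $1/\mu$. Trim it, keeping the names $C_i$.

For distinct $x,x'\in S$, the polynomial $\sum_l c^l(x^{[l]}-x'^{[l]})$ in $c$ is nonzero over $\Z_q$, because all slices are smaller than $p<q$. It has fewer than $N'$ roots. Since $N'r(D\mu)^2<q$, some $c_0\in\Z_q$ makes the map
\[
x\mapsto\Big(\sum_l c_0^{\,l}x^{[l]}\Big)\bmod q
\]
injective on every $C_i$ with $i<r$. Let $T_{0,i}$ be the image of $C_i$ for $i<r$, and let $T_{0,i}=C_i$ for $i\ge r$. This is a good list of $D$ subsets of $\Z_q$.

For $j=1,\dots,d$ in turn, apply Lemma~\ref{lm:merge} to the list $(T_{j-1,i})_i$ and the constants $(z_{j,i})_i$, with $l=D_j$. This gives a seed $(\sigma_j,c_j,a_j,b_j)$ and a good list $(T_{j,i})_{i<D_j}$. In particular, $T_{d,0}$ is nonempty.

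For these seeds, the pairs $\{i,i'\}$ in (C3) partition the indices of level $j-1$. The labels are therefore the nodes of a complete binary tree. Choose any $y_{d,0}\in T_{d,0}$ and work downwards. A value $y_{j,i}\in T_{j,i}$ with $j\ge1$ satisfies (C4), and Lemma~\ref{lm:merge} provides values $y_{j-1,i}\in T_{j-1,i}$ and $y_{j-1,i'}\in T_{j-1,i'}$ that satisfy (C3). Each label is assigned exactly once. Finally, for $i<r$, let $\X_i\in C_i$ be the preimage of $y_{0,i}$, and let $\X_*=x_*$. Then (C1) and (C2) hold as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}(b)]
We bound the expected number of models of $\Phi_s$, which is at least $\expect[Y_s]$.

A model is determined by the seeds, the tuple $(\X_*,\X_0,\dots,\X_{r-1})\in S^{r+1}$, and the labels $y_{0,i}$ with $i\ge r$, since (C2) and (C3) fix all other labels. There are at most $q(Dq^3)^d\le q^{4d+1}$ choices for the seeds and $\mu^{D-r}$ choices for these labels. Fix all of this data. Each of the $D-1$ constraints (C4) contains its own coin $z_{j,i}$. They therefore all hold with probability
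\[
\theta^{D-1}\le e^5\mu^{1-D},
\]
independently of $h_0,\dots,h_{r-1}$.

By~\eqref{eq:collision} and the independence of the $h_i$, the expected number of tuples that satisfy (C1) is
\[
\sum_{x_*\in S}\ \prod_{i<r}\expect\big|\{x\in S:h_i(x)=h_i(x_*)\}\big|
\ \le\ |S|\Big(1+\frac{|S|}{p^m}\Big)^r .
\]
We have $|S|\le s/(1+\varepsilon)$, $\,s/p^m<\mu+1$ and $1\le2/(1+\varepsilon)$. Hence $1+|S|/p^m\le(\mu+3)/(1+\varepsilon)$. Since $3r\le\mu$, the expectation above is at most $D^3K\cdot e\,\mu^r(1+\varepsilon)^{-r}$.

Multiplying these bounds gives
\[
\expect[Y_s]\le q^{4d+1}\cdot e^6\mu D^3\cdot K(1+\varepsilon)^{-r}.
\]
The claim follows from $e^6\mu D^3\le q\le\bar q$.
\end{proof}

\subsection*{Analysis of {\SoundMC}}

\begin{proof}[Proof of Theorem~\ref{thm:guarantees}]
Each enumeration takes at most $B$ calls, and the loop runs at most $\lceil\log_2(rN)\rceil$ times. This gives the bound on the calls. If the algorithm returns in line~\ref{line:exact}, its output is exact. We may therefore assume $K\ge B$.

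The inequality $|S|\le s_{\mathit{hi}}+B$ holds throughout the run. It holds initially because $s_{rN}\ge D^32^N\ge|S|$. It holds after each update of $\mathit{hi}$ by Theorem~\ref{thm:formula}(a). Since $|S|=D^3K$, we get $\Final\ge K$.

For the probability bound, define $\varepsilon'$ by $1+\varepsilon'=(1+\varepsilon)/(1+2/r)$. If $\varepsilon'\le0$, then $(1+\varepsilon)^r\le e^2<\Gamma(r)$, and the claimed bound exceeds $1$. So assume $\varepsilon'>0$.

Call an iteration \emph{bad} if $s_i\ge(1+\varepsilon')|S|$ and it sets $\mathit{lo}\gets i$. The coins are fresh in each iteration. By Theorem~\ref{thm:formula}(b) and Markov's inequality, an iteration is bad with conditional probability at most
\[
\frac{\bar q^{\,4d+2}K}{B(1+\varepsilon')^r}\le\frac{8\,\bar q^{\,4d+2}K}{B(1+\varepsilon)^r}.
\]
Hence some iteration is bad with probability at most $\Gamma(r)K/(B(1+\varepsilon)^r)$.

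Suppose that no iteration is bad. Since $s_0=D^3\le|S|$, we have $s_{\mathit{lo}}\le(1+\varepsilon')|S|$ at termination. Also $\mathit{hi}=\mathit{lo}+1$, so $s_{\mathit{hi}}\le(1+1/r)s_{\mathit{lo}}+1$. Finally, $1+B\le2K\le|S|/r$. Therefore
\[
D^3\cdot\Final\le(1+1/r)(1+\varepsilon')|S|+|S|/r\le(1+2/r)(1+\varepsilon')|S|=(1+\varepsilon)D^3K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness and the success probability follow from Theorem~\ref{thm:guarantees} and $K\le2^N$. To bound $r$, let $C\ge2$ be a constant and put
\[
r_1=\left\lceil\frac{N+\log_2(1/\delta)+C\Lambda^2}{\log_2(1+\varepsilon)}\right\rceil .
\]
We have $\Lambda\ge1$ and $\varepsilon\le\log_2(1+\varepsilon)\le1$. Hence $\log(pr_1N)=O(\Lambda+\log C)$, and so $\log_2\Gamma(r_1)=O((\Lambda+\log C)^2)$. This is at most $C\Lambda^2$ when $C$ is large enough. Then $\Gamma(r_1)2^N\le\delta(1+\varepsilon)^{r_1}$, so $r\le r_1$. It follows that $r+1$ is bounded by~\eqref{eq:copies}, and that the number of calls is at most $1+\lceil\log_2(rN)\rceil=O(\Lambda)$.

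The numbers $r$ and $\bar q$ are polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$. Thus $r$ and each prime $q$ can be found by direct search. Each $s_i$ has $O(N+\log D)$ bits, so $\Phi_{s_i}$ can be built in polynomial time. With $B=1$, only the satisfiability of each call is used.
\end{proof}

\subsection*{Proofs of the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lm:turan}]
For $0\le j\le\alpha$, let $\mathcal I_j$ be the nonempty family of independent sets of size $j$. Say that an independent set $I$ \emph{blocks} a point $y\notin I$ if $I\cup\{y\}$ is not independent. Let $\beta(I)$ be the number of points that $I$ blocks, and let $\beta_j$ be the average of $\beta(I)$ over $\mathcal I_j$. A set $I\in\mathcal I_j$ has $u-j-\beta(I)$ independent one-point extensions. Hence $\beta_\alpha=u-\alpha$, and for $j<\alpha$,
\begin{equation}\label{eq:ext}
(j+1)|\mathcal I_{j+1}|=|\mathcal I_j|\,(u-j-\beta_j).
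\end{equation}

For $r-1\le j<\alpha$, count the triples $(I,x,y)$ such that $I\in\mathcal I_j$, $\,I\cup\{x\}\in\mathcal I_{j+1}$, and $I$ blocks $y$. By the concavity of $t\mapsto t(u-j-t)$ and by~\eqref{eq:ext}, their number is
\[
\sum_{I\in\mathcal I_j}\beta(I)\big(u-j-\beta(I)\big)
\le|\mathcal I_j|\,\beta_j(u-j-\beta_j)=(j+1)|\mathcal I_{j+1}|\,\beta_j .
\]
On the other hand, suppose that $J\in\mathcal I_{j+1}$ blocks $y$. Choose $e\in\mathcal E$ with $e\subseteq J\cup\{y\}$. Since $J$ is independent, $y\in e$, so $J\setminus e$ has at least $j+2-r$ elements. Each $x\in J\setminus e$ gives a triple $(J\setminus\{x\},x,y)$, and distinct choices of $(J,y,x)$ give distinct triples. There are thus at least $(j+2-r)|\mathcal I_{j+1}|\beta_{j+1}$ triples, and
\[
(j+2-r)\,\beta_{j+1}\le(j+1)\,\beta_j .
\]
Equivalently, $\beta_j/\binom j{r-1}$ is nonincreasing for $r-1\le j\le\alpha$. Therefore
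\[
\beta_j\ge(u-\alpha)\binom j{r-1}\Big/\binom\alpha{r-1}\qquad(0\le j\le\alpha),
\]
the case $j<r-1$ being trivial. By~\eqref{eq:ext},
\[
|\mathcal I_K|\Big/\binom uK=\prod_{j<K}\Big(1-\frac{\beta_j}{u-j}\Big)\le\exp\Big(-\frac1u\sum_{j<K}\beta_j\Big).
\]
The identity $\sum_{j<K}\binom j{r-1}=\binom Kr$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $K<2r^2$, the right-hand side is less than $1$. So assume $K\ge2r^2$, and put $u=2^N$. Every subset of $\{0,1\}^N$ is the model set of some formula.

Say that a call \emph{permits} a tuple $(x_1,\dots,x_r)$ if the tuple satisfies $G$ for some values of the auxiliary variables. We use the oracle that returns the lexicographically first permitted tuple in $R_F^{\,r}$, together with the first auxiliary values that fit it. Each call has at most $2^{rN}+1\le2^{2rN}$ possible answers.

By averaging, we can fix the random bits so that the output is at most $(1+\varepsilon)K$ on at least half of the $K$-element model sets. The counter is now deterministic and still sound, and it has at most $2^{2rNQ}$ transcripts.

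Fix a transcript that has output at most $(1+\varepsilon)K$ and is produced by some $K$-element set. Let $W$ be the set of entries of the returned tuples. Call a tuple \emph{excluded} if some call permits it, and that call was either unsatisfiable or returned a later tuple. A model set produces this transcript if and only if it contains $W$ and does not contain all the entries of any excluded tuple. Define
\[
\mathcal E=\big\{\{x_1,\dots,x_r\}\setminus W:\ (x_1,\dots,x_r)\text{ is excluded}\big\}.
\]
Every model set that produces the transcript is independent for $\mathcal E$. In particular, the members of $\mathcal E$ are nonempty, and the largest size $\alpha$ of an independent set is at least $K$. Conversely, if $I$ is independent, then $I\cup W$ produces the transcript, so soundness gives $|I|\le(1+\varepsilon)K$. Hence
\[
K\le\alpha\le(1+\varepsilon)K\le u/2 .
\]
Moreover,
\[
\frac{\binom Kr}{\binom\alpha{r-1}}
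=\frac Kr\cdot\frac{\binom{K-1}{r-1}}{\binom\alpha{r-1}}
\ge\frac Kr\Big(\frac{K-r}{\alpha}\Big)^{r-1}
\ge\frac Kr\cdot\frac{1-r^2/K}{(1+\varepsilon)^{r-1}}
\ge\frac{K}{2r(1+\varepsilon)^{r-1}} .
\]
By Lemma~\ref{lm:turan}, the transcript is produced by at most a fraction $\exp\big(-K/(4r(1+\varepsilon)^{r-1})\big)$ of the $K$-element sets. Summing over all such transcripts gives
\[
\frac12\le2^{2rNQ}\exp\Big(-\frac{K}{4r(1+\varepsilon)^{r-1}}\Big).
\]
Thus $K/(4r(1+\varepsilon)^{r-1})\le(2rNQ+1)\ln2\le3rNQ\ln2$. The theorem follows because $12\ln2<9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
(a) For the upper bound, apply Theorem~\ref{thm:main} with $\delta=1/2$, and note that $\Lambda^2=o(N)$. For the lower bound, we may assume $r\le N/\log_2(1+\varepsilon)\le N/\varepsilon$, so that $\log r=o(N)$. Theorem~\ref{thm:lower} with $K=2^{N-2}$ and $Q=2^{o(N)}$ then gives $(r-1)\log_2(1+\varepsilon)\ge N-o(N)$.

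(b) For the upper bound, apply Theorem~\ref{thm:guarantees} with $p=2$ and $B=\lceil2\Gamma(r)K/(1+\varepsilon)^r\rceil$. For the lower bound, note that a sound counter that makes no call must output at least $2^N>(1+\varepsilon)K$. Hence at least one call is needed, and Theorem~\ref{thm:lower} applies with $r+1$ copies.
\end{proof}

\end{document}
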